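# Near-Optimal Quantum Sampling of Markov Bridges

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the problem of sampling a Markov bridge of length $T$ on $N$ states when all transition probabilities are at least $\omega/N$. Lollier and Neuman gave a quantum sampler that uses $\widetilde O(TN^2\omega^{-5/2})$ oracle calls, and amplitude amplification uses $O(T\sqrt{N/\omega})$. In the access model of Lollier and Neuman, we reduce the cost to $T+O(\sqrt{N/\omega})$ plus a polynomial in $\omega^{-1}\log(N/\varepsilon)$, where $\varepsilon$ is the total variation error. A lower bound in the same model matches the leading terms, up to a factor $\sqrt{\log(N/\omega)}$, for horizons between $\log_2(N/\omega)$ and $N^2$. We also raise their bound on the spectral gap of the bridge Gibbs sampler from $\omega^4/(T^2N^3)$ to $\omega/(20NT\min\{T,1/\omega\})$, which has the optimal order for every fixed $\omega\le1/2$. Finally, we give applications to Schrödinger bridges with long horizons and to bridges with running costs.

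**Mathematics Subject Classification (2020):** 81P68, 68Q12, 60J10, 60J22, 65C40

**Keywords:** Schrödinger bridge, Markov bridge, Gibbs sampler, spectral gap, amplitude amplification, quantum query complexity.

## 1 Introduction

Schrödinger's problem asks for the path law that has two prescribed endpoint marginals and is closest in relative entropy to a reference process [16]. Its solution is a mixture of bridges of the reference process. A trajectory can therefore be generated by drawing two endpoints $a,b$ and then drawing from the reference law conditioned on them. For a kernel $P$ on $N$ states, this conditional law is

$$\mathbb P_{a,b}(x)=\frac{\prod_{t=1}^{T}P(x_{t-1},x_t)}{P^T(a,b)},\qquad x_0=a,\quad x_T=b. \tag{1.1}$$

Lollier and Neuman [18] studied this task under the condition $P(i,j)\ge\omega/N$. They proved that the single-site Gibbs sampler for (1.1) has spectral gap at least $\omega^4/(T^2N^3)$ [18, Theorem 4.3]. Their main result [18, Theorem 5.9] is a quantum sampler with total variation error $\varepsilon$ that uses

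$$O\Big(\frac{TN^2}{\omega^{5/2}}\log\frac N{\omega\varepsilon}\Big)\ \text{coherent Gibbs updates and}\ \ O\Big(T\sqrt{\frac N\omega}\Big)\ \text{coherent transitions of }P. \tag{1.2}$$

We improve both results and prove lower bounds. We first review the related methods.

**Conditioned trajectories.** Amplitude amplification [9, 10] samples a trajectory conditioned on an event of probability $p$ using $O(p^{-1/2})$ coherent simulations; see [13] for a recent application to stochastic processes. Since $P^T(a,b)\ge\omega/N$, this gives a bridge sampler of cost $O(T\sqrt{N/\omega})$. That is already below (1.2), and it is the best earlier bound known to us.

Our first algorithm combines two existing ideas. One is to explore backwards from the target before simulating forwards, as in classical estimators of transition probabilities [4, 8]. The other is to nest amplitude amplification [1]. Our second algorithm encodes an evolution in a linear system, as in [7]. It projects onto the kernel of that system after guessing a normalisation, as in [11].

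**Gibbs samplers in one dimension.** For one-dimensional spin systems with fixed local parameters, a gap of order $1/T$ is classical; see [14] for Ising chains. Our contribution here is the dependence on $N$ and $\omega$. The proof uses the splitting of Nummelin and Athreya–Ney [3, 20], a martingale decomposition in the spirit of [19], and the coordinate-by-coordinate interpolation of [6, 18].

We now describe our results.

**Markov bridge sampling.** Theorem 4.5 gives a sampler whose expected number of oracle calls is

$$T+O\big(\sqrt{N/\omega}\big)+\operatorname{poly}\big(\omega^{-1}\log(N/\varepsilon)\big).$$

The horizon and the search cost are thus added rather than multiplied. All Gibbs updates are counted in the last term. For fixed $\omega$ their number is polylogarithmic in $N$ and bounded uniformly in $T$. The polynomial has a large degree, so we also give a sampler of cost $T+\widetilde O(\sqrt{\min\{T,1/\omega\}\,N/\omega})$ that uses no Gibbs updates. Here $\widetilde O$ hides powers of $\log(N/(\omega\varepsilon))$.

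**Lower bounds.** Theorem 4.6 shows that, once $N$ and $T$ exceed $\log_2(N/\omega)$, every quantum sampler needs

$$\Omega\Big(\min\{T,N^2\}+\sqrt{\frac{N}{\omega\log(N/\omega)}}\Big)$$

calls, even if it may use coherent Gibbs updates. Every classical sampler with the corresponding sample access needs $\Omega(N/(\omega\log(N/\omega)))$ calls. This establishes a nearly quadratic advantage over all such classical samplers. The comparison in [18] is between upper bounds for two specific procedures.

**The spectral gap.** Theorem 3.2 gives a gap of at least $\omega/(20NT\min\{T,1/\omega\})$. Proposition 3.3 shows that this order is attained for fixed $\omega$, and also for $T\le\min\{1/\omega,N/2\}$.

**Long horizons and running costs.** For horizons beyond $\omega^{-1}\log(8N/(\omega\varepsilon))$, the whole Schrödinger bridge can be sampled at the cost of one Markov bridge. For bridges with a running cost, we obtain a gap bound that does not depend on the cost.

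**Organisation of the paper.** Section 2 fixes the model. Sections 3 and 4 state the results on the Gibbs sampler and on quantum sampling, and Section 5 gives the two applications. The proofs occupy Sections 6–10.

## 2 Markov bridges and the access model

Let $\chi=\{1,\dots,N\}$, let $N,T\ge2$, and fix $a,b\in\chi$. Write $\Omega_{a,b}$ for the set of paths $(x_0,\dots,x_T)$ from $a$ to $b$, and $\pi=\mathbb P_{a,b}$. All implied constants are universal.

**Assumption 2.1.** For a known $\omega\in(0,1]$, we have $P(i,j)\ge\eta:=\omega/N$ for all $i,j\in\chi$.

The Gibbs kernel $K$ on $\Omega_{a,b}$ picks $t\in\{1,\dots,T-1\}$ uniformly and replaces $x_t$ by a draw from $c(\cdot\mid x_{t-1},x_{t+1})$, where

$$c(y\mid\ell,r)=\frac{P(\ell,y)P(y,r)}{P^2(\ell,r)}. \tag{2.1}$$

As in [18], an algorithm accesses the input through unitaries satisfying

$$U_P|i\rangle|0\rangle=|i\rangle\sum_j\sqrt{P(i,j)}\,|j\rangle,\qquad O_K|0\rangle|x\rangle=\sum_y\sqrt{K(x,y)}\,|x,y\rangle. \tag{2.2}$$

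Here $0$ is a blank label. A *call* is one use of such a unitary or its adjoint, possibly controlled. The algorithm must work for all unitaries satisfying (2.2), and we count only calls. Measuring after a call gives one classical step of $P$ or of $K$.

We use two standard tools.

**Proposition 2.2 (Amplitude amplification [9, 10]).** Suppose that measuring $\mathcal A|0\rangle$ gives a marked outcome with probability $s$. For each $s_0\in(0,1]$ there is a procedure that uses $\mathcal A$ and $\mathcal A^*$ a total of $O(s_0^{-1/2})$ times and either reports failure or returns a marked outcome. Given success, the outcome has exactly the original law conditioned on being marked. If $s\ge s_0$, the success probability is at least $1/4$.

A *block encoding* of a matrix is a unitary that has this matrix as a specified block.

**Proposition 2.3 (Kernel projection [12, 17]).** Suppose that every nonzero singular value of $A$ is at least $\sigma$, and let $0<\varepsilon'<1/2$. With $O(\sigma^{-1}\log(1/\varepsilon'))$ uses of a block encoding of $A/2$ and its adjoint, one can block-encode an operator within $\varepsilon'$, in operator norm, of the orthogonal projector onto $\ker A$.

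## 3 Spectral gap of the Gibbs sampler

We begin with a variance inequality for time-dependent kernels. Let $E_t$ denote conditional expectation under the bridge law given all coordinates except the $t$-th.

**Proposition 3.1.** Let $P_1,\dots,P_T$ be strictly positive Markov kernels on $\chi$. Suppose that there are probability vectors $\nu_t$ and constants $\alpha\in(0,1]$, $\kappa\ge1$ such that

$$P_t(i,j)\ge\alpha\nu_t(j),\qquad P_t(i',j)\le\kappa P_t(i,j)\qquad\text{for all }t,i,i',j. \tag{3.1}$$

Let $\mu(x)\propto\prod_tP_t(x_{t-1},x_t)$ on $\Omega_{a,b}$. Then every $f:\Omega_{a,b}\to\mathbb R$ satisfies

$$\operatorname{Var}_\mu(f)\le20\kappa\min\{T,1/\alpha\}\sum_{t=1}^{T-1}\mathbb E_\mu(f-E_tf)^2 .$$

The operator $K=(T-1)^{-1}\sum_tE_t$ is an average of orthogonal projections. Its spectrum is therefore nonnegative, and its absolute spectral gap is

$$\delta=\min_{f\text{ nonconstant}}\frac{\sum_t\mathbb E_\pi(f-E_tf)^2}{(T-1)\operatorname{Var}_\pi(f)}. \tag{3.2}$$

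Under Assumption 2.1, condition (3.1) holds with $\nu_t$ uniform, $\alpha=\omega$ and $\kappa=N/\omega$. This gives the following bound.

**Theorem 3.2.** Under Assumption 2.1,

$$\delta\ge\frac{\omega}{20NT\min\{T,1/\omega\}}\ge\frac{\omega^2}{20NT}.$$

**Proposition 3.3.** Let $\omega\le1/2$, $N\ge6$ and $T\ge3$. There are endpoints and a kernel satisfying Assumption 2.1 for which $\delta=O(\omega/(NT))$. If also $T\le\min\{1/\omega,N/2\}$, they can be chosen so that $\delta=O(\omega/(NT^2))$.

Propositions 3.1 and 3.3 are proved in Section 6.

**Remark 3.4.** Given a lower bound $\delta_0$ on the gap, the sampler of [18] uses $O((\eta\delta_0)^{-1/2}\log(1/(\eta\varepsilon)))$ walk calls. Theorem 3.2 thus reduces the first bound in (1.2) to $O(N\sqrt T\,\omega^{-3/2}\log(N/(\omega\varepsilon)))$ for that same algorithm.

## 4 Quantum bridge sampler

### 4.1 The sampling algorithm and its complexity

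Fix $\varepsilon\in(0,1)$ and set

$$\Lambda=\log\frac{8N}{\omega\varepsilon},\qquad n=\min\{T,\lceil\Lambda/\omega\rceil\},\qquad m=n^2\Lambda^2,\qquad\gamma=\frac1{100n^3}. \tag{4.1}$$

**Reduction to the last $n$ steps.** For a starting state $a'$, let $\pi'$ be the law of the bridge of length $n$ from $a'$ to $b$. Put

$$h_t(x)=P^{n-t}(x,b),\qquad Z=h_0(a').$$

**Lemma 4.1.** Under Assumption 2.1, the following hold.

**(i)** We have $Z\ge\eta$ and

$$\sum_{t=1}^n\sum_{x\in\chi}(h_t(x)-Z)_+\le\frac Z\eta,\qquad\text{hence}\qquad\sum_{t=1}^n\|h_t\|_\infty\le nZ+\frac Z\eta. \tag{4.2}$$

**(ii)** Run the reference chain from $a$ for $T-n$ steps, call the resulting state $a'$, and append a draw from $\pi'$. The law of this path is within $\varepsilon/8$ of $\pi$ in total variation.

Part (i) leads to two cases. If $Z$ is much larger than $\eta$, direct amplification is cheap. Otherwise, only a few states have a substantial chance of reaching $b$, and Gibbs updates can find all of them.

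**Listing the states that lead to the target.**

**Definition 4.2.** A *table* consists of sets $B_1,\dots,B_n\subseteq\chi$, with $B_n=\{b\}$, and functions $\hat h_t$ that are positive on $B_t$ and zero elsewhere. It is *accurate* if, for every $t$,

**(a)** $h_t\ge\gamma/2$ and $h_t\le\hat h_t\le2h_t$ on $B_t$;

**(b)** $h_t<\gamma_t:=(2-t/n)\gamma$ outside $B_t$.

**Proposition 4.3.** Assume that $T\ge4$ and $m\eta\le\gamma/4$. There is a procedure that makes $O(n^{11}\Lambda^5)$ calls to $O_K$ and $O(n^{15}\Lambda^6)$ calls to $U_P$ on every run. If $Z\le m\eta$, it returns an accurate table with probability at least $1-\varepsilon/8$.

**Sampling the first entrance into the table.** Until a path enters the table, its chance of doing so at the next step is small. We can therefore amplify this one step many times without simulating the earlier steps again.

**Proposition 4.4.** Assume that $m\eta\le\gamma/4$. Given a table, there is a procedure that makes $O(\eta^{-1/2}+n^4\Lambda)$ calls to $U_P$ on every run and either reports failure or returns a path. If $Z\le m\eta$ and the table is accurate, it succeeds with probability at least $1/128$, and its output law given success is within $\varepsilon/4$ of $\pi'$.

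Lemma 4.1 and Propositions 4.3 and 4.4 are proved in Section 7. They lead to our main result, which is proved in Section 8.

**Theorem 4.5 (Complexity of bridge sampling).** Suppose that Assumption 2.1 holds, let $0<\varepsilon<1$, and define $n$ and $\Lambda$ by (4.1). A quantum algorithm can output a path whose law $\rho$ satisfies $d_{\mathrm{TV}}(\rho,\mathbb P_{a,b})\le\varepsilon$ at either of the following expected costs.

**(i)** It makes

$$T+O\Big(\sqrt{N/\omega}+n^{15}\Lambda^6\Big)\ \text{calls to }U_P\qquad\text{and}\qquad O(n^{11}\Lambda^5)\ \text{calls to }O_K .$$

**(ii)** It makes no calls to $O_K$, and

$$T+O\Big(\min\Big\{n\sqrt{N/\omega},\ \Lambda^3\big(n+\sqrt{nN/\omega}\big)\Big\}\Big)\ \text{calls to }U_P .$$

The sampler of [18] succeeds with constant probability, so (1.2) also bounds its expected cost per path. Since $n\le T$, part (ii) removes the first term of (1.2) without increasing the order of the second, for all values of the parameters.

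### 4.2 Lower bounds

**Theorem 4.6.** There are universal constants $c,C>0$ with the following property. Let $\omega\le1/4$ and $N/\omega\ge C$, put $k=\lfloor\log_2(N/\omega)\rfloor-8$, and suppose that $N>k$ and $T\ge k$. Consider algorithms that sample $\mathbb P_{a,b}$ with total variation error at most $1/10$ on all inputs satisfying Assumption 2.1.

**(i)** For every such quantum algorithm there is an input on which the expected total number of calls to $U_P$ and $O_K$ is at least

$$c\Big(\min\{T,N^2\}+\sqrt{\frac N{\omega\log(N/\omega)}}\Big).$$

**(ii)** For every such classical algorithm that draws samples from rows of $P$ and $K$ of its choice, there is an input on which the expected number of draws is at least $cN/(\omega\log(N/\omega))$.

If $T=k$, the factor $\log(N/\omega)$ can be removed from both bounds.

The proof is given in Section 9.

**Remark 4.7 (Range of optimality).** Suppose that $N$ is large, $N^{-1/30}\le\omega\le1/4$ and $1/N\le\varepsilon\le1/10$. Then $n^{15}\Lambda^6=O(\sqrt{N/\omega})$, so Theorem 4.5(i) costs $O(T+\sqrt{N/\omega})$. For $k\le T\le N^2$ this is optimal within a factor $O(\sqrt{\log N})$. It is optimal within a constant factor when $T=k$ or $\sqrt{N/\omega}\le T\le N^2$. For smaller $\omega$ we do not determine the optimal power of $\omega$. We have not tried to minimise the exponents 11 and 15.

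## 5 Long horizons and additive costs

Let $\mu_0,\mu_T$ be probability vectors on $\chi$, and let $\mathbb P$ be the law of the reference chain started from $\mu_0$. The Schrödinger bridge $\mathbb Q^*$ minimises $\operatorname{KL}(\cdot\,\|\,\mathbb P)$ among path laws with endpoint marginals $\mu_0$ and $\mu_T$.

**Corollary 5.1.** Suppose that Assumption 2.1 holds and $T\ge\Lambda/\omega$. Draw $a\sim\mu_0$ and $b\sim\mu_T$ independently, and apply Theorem 4.5 with these endpoints. The output law is within $2\varepsilon$ of $\mathbb Q^*$ in total variation.

For these horizons, neither the matrix $P^T$ nor the $\widetilde O(N^{3/2}/\varepsilon^2)$ scaling step of [18, Theorem 6.3] is needed.

Next let $g:\chi\to\mathbb R$ be a running cost. Let $\delta_g$ be the gap of the Gibbs sampler for the law proportional to $\pi(x)\exp(-\sum_{t=1}^{T-1}g(x_t))$.

**Corollary 5.2.** Under Assumption 2.1, for every $g$,

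$$\delta_g\ge\frac{\omega^2}{20N^2T\min\{T,N/\omega\}}.$$

The corresponding bound in [18, Theorem 7.4] is $\omega^4e^{-(\max g-\min g)}/(T^2N^3)$. Both corollaries are proved in Section 10.

## 6 Proofs of Section 3

**Proof of Proposition 3.1.** We call the unconditioned chain started at $a$, with kernels $P_t$, the *forward chain*. Realise it using independent Bernoulli$(\alpha)$ variables $\xi_t$. If $\xi_t=1$, draw $X_t$ from $\nu_t$. Otherwise draw it from $(P_t(X_{t-1},\cdot)-\alpha\nu_t)/(1-\alpha)$. Write $\Pr$ and $\mathbb E$ for this construction, and $\mathbb E^b$ for expectation given $X_T=b$.

Call $t\in\{1,\dots,T-1\}$ a *renewal* if $t=1$ or $\xi_t=1$. The renewals are the left endpoints of a partition of $\{1,\dots,T-1\}$ into intervals. Number these intervals $I_1,I_2,\dots$ from right to left, and put $I_j=\varnothing$ once they are exhausted.

Let $X^j$ agree with $X$ outside $I_j$. On $I_j$, let it be a fresh run of the kernels $P_t$, started from the state of $X$ just before $I_j$.

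*Step 1: a martingale decomposition.* Let $\mathcal F_j$ be generated by $I_1,\dots,I_j$ and the values of $X$ on these intervals. Set $M_j=\mathbb E^b[f(X)\mid\mathcal F_j]$, so that $M_{T-1}=f(X)$.

At a renewal the chain forgets its past. Hence, given $\mathcal F_j$ and $X_T=b$, the part of $X$ before $I_j$ is a forward chain. Consequently $X^j$ is a forward chain up to the right endpoint of $I_j$, and it agrees with $X$ afterwards. It follows that

$$\mathbb E^b[f(X^j)\mid\mathcal F_j]=M_{j-1},\qquad j\ge2 .$$

For $j=1$ the left-hand side is a constant, since $I_1$ always ends at $T-1$. Orthogonality of martingale increments and Jensen's inequality give

$$\operatorname{Var}_\mu(f)=\operatorname{Var}(M_1)+\sum_{j\ge2}\mathbb E^b(M_j-M_{j-1})^2\le\sum_{j\ge1}\mathbb E^b\big(f(X)-f(X^j)\big)^2. \tag{6.1}$$

*Step 2: interpolation.* For $t\in I_j$, let $\sigma_t=\min I_j$. Let $W^t$ agree with $X^j$ up to time $t$ and with $X$ afterwards. Put $\widetilde W^t=X$ if $t=\sigma_t$, and $\widetilde W^t=W^{t-1}$ otherwise. The paths $\widetilde W^t$ and $W^t$ can differ only at coordinate $t$. With $d_t=f-E_tf$, we therefore have

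$$f(X)-f(X^j)=\sum_{t\in I_j}\big(d_t(\widetilde W^t)-d_t(W^t)\big).$$

Let $r\in\{1,1-\alpha/2\}$. By (6.1) and the Cauchy–Schwarz inequality,

$$\operatorname{Var}_\mu(f)\le2\Big(\sum_{i=0}^{T-2}r^i\Big)\sum_{t=1}^{T-1}\mathbb E^b\Big[r^{-(t-\sigma_t)}\big(d_t(\widetilde W^t)^2+d_t(W^t)^2\big)\Big]. \tag{6.2}$$

*Step 3: the law of an interpolated path.* Work under $\Pr$ and condition on $\sigma_t=s$, an event determined by $\xi_s,\dots,\xi_t$. Then $(W^t_0,\dots,W^t_t)$ is a forward chain, independent of $(X_{t+1},\dots,X_T)$.

The law of $X_{t+1}$ is a mixture of rows of $P_{t+1}$, so by (3.1) it is at most $\kappa$ times any given row. The later transitions follow the kernels $P_{t+2},\dots,P_T$. Thus, for $x\in\Omega_{a,b}$,

$$\Pr(W^t=x\mid\sigma_t=s)\le\kappa\prod_{i=1}^TP_i(x_{i-1},x_i).$$

Dividing by $\Pr(X_T=b)$ gives

$$\Pr(\sigma_t=s,\ W^t=x\mid X_T=b)\le\kappa\Pr(\sigma_t=s)\,\mu(x). \tag{6.3}$$

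Under $\Pr$, the age $t-\sigma_t$ is stochastically dominated by a geometric variable on $\{0,1,\dots\}$ with parameter $\alpha$. For both choices of $r$,

$$\mathbb E\,r^{-(t-\sigma_t)-1}\le\sum_{i\ge0}\alpha(1-\alpha)^i(1-\alpha/2)^{-i-1}=2 .$$

By (6.3), the term containing $W^t$ in (6.2) is at most $2\kappa\,\mathbb E_\mu d_t^2$. The term containing $\widetilde W^t$ contributes at most $\mathbb E_\mu d_t^2$ on $\{\sigma_t=t\}$. On $\{\sigma_t<t\}$ we have $\sigma_t=\sigma_{t-1}$, so (6.3) at time $t-1$ bounds its contribution by $2\kappa\,\mathbb E_\mu d_t^2$. Choosing the better value of $r$ gives

$$\operatorname{Var}_\mu(f)\le2(1+4\kappa)\min\{T,2/\alpha\}\sum_t\mathbb E_\mu d_t^2 .$$

Since $\kappa\ge1$, the claim follows. ∎

**Proof of Proposition 3.3.** Take $k=2$ for the first claim and $k=T-1$ for the second. In both cases $k\ge2$, $k\omega\le1$ and $2k+2\le N$. Choose distinct states $a,b,u_1,\dots,u_k,v_1,\dots,v_k$, and write $u_{k+1}=v_{k+1}=b$.

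Let $R$ send $u_j$ to $u_{j+1}$ and $v_j$ to $v_{j+1}$ for $j\le k$. From every other state, let $R$ move uniformly to one of $a,u_1,v_1$. Set $P(i,j)=(1-\omega)R(i,j)+\eta$. Define

$$t_j=T-k-1+j,\qquad\varphi_j(x)=\mathbf 1_{\{x_{t_j}=u_j\}},\qquad f=\sum_{j=1}^k\varphi_j .$$

The reference chain started at $a$ is in $\{a,b\}$ at time $t_0$ with probability at least $1/36$. This is immediate if $t_0\le1$. Otherwise $k=2$, and it follows by considering the two preceding steps.

Since $(1-\omega)^{k+1}$ is bounded below, the chain ends with $(u_1,\dots,u_k,b)$ with probability bounded below, and likewise with $(v_1,\dots,v_k,b)$. Hence $P^T(a,b)=\Omega(1)$ and $\operatorname{Var}_\pi(f)=\Omega(k^2)$.

Suppose that $X_T=b$ and $\varphi_j\ne\varphi_{j+1}$, where $1\le j<k$. There are three possibilities.

- The chain enters $u_{j+1}$ at time $t_{j+1}$ from a state other than $u_j$. This has probability at most $\eta$.
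- It moves from $u_j$ to $v_{j+1}$ at that time. This has probability at most $\eta$.
- It moves from $u_j$ to a state outside $\{u_{j+1},v_{j+1}\}$, and at a later time $t_i$ it enters $\{u_i,v_i\}$ from outside $\{u_{i-1},v_{i-1}\}$. This has probability at most $\omega\cdot2k\eta\le2\eta$.

Thus $\pi(\varphi_j\ne\varphi_{j+1})=O(\eta)$. Conditional expectation is the best predictor in $L^2$. For a neighbouring index $j'\in\{1,\dots,k\}$, we therefore have

$$\mathbb E_\pi(f-E_{t_j}f)^2\le\mathbb E_\pi(\varphi_j-\varphi_{j'})^2=O(\eta).$$

The other coordinates contribute zero to (3.2), so $\delta=O(\eta/(kT))$. ∎

## 7 Proofs of Lemma 4.1 and Propositions 4.3 and 4.4

**Proof of Lemma 4.1.** Let $J$ be the all-ones matrix and $Q=P-\eta J$. Then $Q$ is nonnegative with row sums $1-\omega$. Since $PJ=J$, induction gives $P^s=Q^s+\eta\sum_{i<s}JQ^i$. In other words,

$$P^s(x,b)=\zeta_s(b)+Q^s(x,b),\qquad\zeta_s(b)=\eta\sum_{i=0}^{s-1}\sum_{y\in\chi}Q^i(y,b). \tag{7.1}$$

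The sequence $\zeta_s(b)$ is nondecreasing, with $\zeta_1(b)=\eta$ and $\zeta_n(b)\le Z$. Hence $Z\ge\eta$ and $(h_t(x)-Z)_+\le Q^{n-t}(x,b)$. The right-hand side sums, over $x$ and $1\le t\le n$, to $\zeta_n(b)/\eta\le Z/\eta$. This proves (i).

If $s\ge\Lambda/\omega$, then $Q^s(x,b)\le e^{-\Lambda}=\eta\varepsilon/8$. Therefore

$$\zeta_s(b)\le P^s(x,b)\le(1+\varepsilon/8)\,\zeta_s(b)\qquad\text{for all }x,b\in\chi. \tag{7.2}$$

Part (ii) is trivial if $n=T$. Otherwise, the density of $\pi$ with respect to the constructed law is $P^n(x_{T-n},b)/P^T(a,b)$. Its denominator is an average of values of $P^n(\cdot,b)$. By (7.2) the density is at least $1-\varepsilon/8$, which proves (ii). ∎

For the rest of this section let $M=\lceil C\Lambda/\gamma\rceil$, where $C$ is a sufficiently large constant. Note that $nN\le e^{2\Lambda}$, $\log(1/\gamma)=O(\Lambda)$ and $nM=O(n^4\Lambda)$.

**Proof of Proposition 4.3.** We first define a *probe* of a pair $(\ell,r)$. Fill the interior of a path in $\Omega_{a,b}$ with the repeating pattern $\ell,b,r$, and apply one Gibbs update. Return the new symbol if the path changes, and return $b$ otherwise.

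Since $T\ge4$, the updated site is the middle of a complete triple with probability at least $1/5$. The probe thus returns each $y$ with probability at least $c(y\mid\ell,r)/5$.

Set $B_n=\{b\}$ and $\hat h_n(b)=1$. For $t=n-1,\dots,1$, perform the following steps.

1. For each $r\in B_{t+1}$, repeat $L=\lceil20mn\Lambda/\gamma\rceil$ times: draw $\ell$ from $P^{t-1}(a',\cdot)$ by simulation, and probe $(\ell,r)$.
2. For each distinct state $x$ returned, simulate $M$ paths of length $n-t$ from $x$. Let $\bar h$ be the fraction that end at $b$. If $\bar h\ge3\gamma/4$, put $x$ in $B_t$ and set $\hat h_t(x)=4\bar h/3$.

Abort if the total size of the sets ever exceeds $4m/\gamma$. There are then at most $4mL/\gamma=O(n^{11}\Lambda^5)$ probes. Each accounts for $O(nM)$ calls to $U_P$. This gives the stated costs.

Now assume $Z\le m\eta$. By the Chernoff bound, each estimate in step 2 satisfies

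$$|\bar h-h_t(x)|\le\tfrac14\max\{h_t(x),\gamma/2\}$$

except with probability $e^{-4\Lambda}$. While these inequalities hold, every tested state with $h_t(x)\ge\gamma$ is kept, and every kept state satisfies (a). Each kept state also has $h_t(x)-Z\ge\gamma/4$. By (4.2), the procedure does not abort.

Suppose that (b) holds at time $t+1$, and let $x$ satisfy $h_t(x)\ge\gamma_t$. Since $h_t=Ph_{t+1}$,

$$\sum_{r\in B_{t+1}}P(x,r)h_{t+1}(r)\ge\gamma_t-\gamma_{t+1}=\frac\gamma n. \tag{7.3}$$

A single repetition of step 1 for $r$ returns $x$ with probability at least

$$\frac15\,\mathbb E_\ell\frac{P(\ell,x)P(x,r)}{P^2(\ell,r)}\ \ge\ \frac{\eta P(x,r)}{5P^{t+1}(a',r)}\ \ge\ \frac{P(x,r)h_{t+1}(r)}{5m}.$$

The first inequality uses $P(\ell,x)\ge\eta$ and Jensen's inequality. The second uses $P^{t+1}(a',r)h_{t+1}(r)\le Z\le m\eta$. By (7.3), the state $x$ is missed with probability at most $\exp(-L\gamma/(5mn))\le e^{-4\Lambda}$.

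Backward induction and a union bound over the pairs $(t,x)$ show that the table is accurate except with probability $2nNe^{-4\Lambda}\le\varepsilon/8$. ∎

**Proof of Proposition 4.4.** The procedure and its cost do not depend on the table being accurate. In the analysis we assume that it is accurate and that $Z\le m\eta$. Put

$$H_t=\max\{1/n,\|\hat h_t\|_\infty\},\qquad H=\sum_{t=1}^nH_t,\qquad k=2n+1 .$$

The hypothesis $m\eta\le\gamma/4$ implies $k^2\eta\le1$. By (a) and Lemma 4.1(i),

$$H\le1+2nZ+2Z/\eta\le5Z/\eta. \tag{7.4}$$

An *entrance path* is a sequence $e=(x_0,\dots,x_t)$ with $x_0=a'$, $x_t\in B_t$, and $x_s\notin B_s$ for $1\le s<t$. Let $P[e]$ be the product of its transition probabilities. Every path of length $n$ from $a'$ to $b$ begins with exactly one entrance path, so

$$\sum_eP[e]\,h_t(x_t)=Z. \tag{7.5}$$

*Step 1: the inner amplification.* Given $(t,x)$, let $\mathcal C_{t,x}$ be the following circuit. It prepares a successor $y$ of $x$ with one call to $U_P$, and then raises a flag qubit with probability $\hat h_t(y)/H_t$. Write the total flag probability as

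$$\sin^2\theta=\frac{(P\hat h_t)(x)}{H_t},\qquad0\le\theta\le\frac\pi2 .$$

Let $\mathcal G_{t,x}$ be the Grover iterate for this circuit and flag, which costs two calls. Applying it $n$ times changes the flag probability to $\sin^2(k\theta)$ and preserves the law of $y$ given the flag [10].

Suppose that $x=x_{t-1}$ is the penultimate state of an entrance path $e$. Then $h_{t-1}(x)\le2\gamma$, by (b) if $t\ge2$ and by $Z\le\gamma/4$ if $t=1$. Hence $0<\sin^2\theta\le4\gamma n$. It follows that $k\sin\theta\le3/5$ and $k\theta\le1$. Consequently,

$$D(e):=\frac{\sin^2(k\theta)}{k^2\sin^2\theta}\in[\sin^21,\,1]\subset[1/2,1]. \tag{7.6}$$

*Step 2: the outer amplification.* Let $\mathcal A$ perform the following operations coherently. It chooses $t$ with probability $H_t/H$ and generates $x_1,\dots,x_{t-1}$ from $a'$. It then generates $x_t$ and the flag by applying $\mathcal G_{t,x_{t-1}}^{\,n}\mathcal C_{t,x_{t-1}}$. This takes at most $3n$ calls.

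Mark an outcome if the flag is raised and $(x_0,\dots,x_t)$ is an entrance path. The probability of a marked outcome with entrance path $e$ is

$$\frac{k^2}{H}\,P[e]\,\hat h_t(x_t)\,D(e). \tag{7.7}$$

By (a) and (7.4)–(7.6), the total marked probability is at least $k^2Z/(2H)\ge k^2\eta/10$. Apply Proposition 2.2 with $s_0=k^2\eta/10$. The cost is $O(n/(k\sqrt\eta))=O(\eta^{-1/2})$. With probability at least $1/4$ we obtain an entrance path, and its law given success is proportional to (7.7).

*Step 3: correcting the weights.* We accept $e$ with probability almost proportional to $h_t(x_t)/(\hat h_t(x_t)D(e))$. This is a Bernoulli factory problem [15], for which an approximate solution suffices.

A coin with success probability exactly $D(e)$ costs $O(n)$ calls. To toss it, prepare a uniform superposition of $j\in\{0,\dots,k-1\}$ and apply $\mathcal G^j$ to $\mathcal C|0\rangle$. Then test whether the first register is still in the uniform superposition. The vector $\mathcal C|0\rangle$ lies in a plane on which $\mathcal G$ has eigenvalues $e^{\pm2i\theta}$. The test therefore succeeds with probability $|k^{-1}\sum_{j<k}e^{2ij\theta}|^2=D(e)$.

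Let $V$ be the number of tosses needed for $M$ successes, divided by $M$. Independently, simulate $M$ paths of length $n-t$ from $x_t$. Let $U$ be the fraction that end at $b$, divided by $\hat h_t(x_t)$. Then

$$\mathbb EU=\frac{h_t(x_t)}{\hat h_t(x_t)}\in[1/2,1],\qquad\mathbb EV=\frac1{D(e)}\in[1,2].$$

Accept $e$ with probability $\min\{U,2\}\min\{V,4\}/8$. This requires at most $4M$ tosses.

We have $U\le2/\gamma$ and $\mathbb EV^2\le6$. The Chernoff and Hoeffding bounds give $\Pr(U>2)\le e^{-M\gamma/6}$ and $\Pr(V>4)\le e^{-M/2}$. Hence

$$\mathbb E(U-2)_+\le\frac2\gamma e^{-M\gamma/6},\qquad\mathbb E(V-4)_+\le\sqrt6\,e^{-M/4}. \tag{7.8}$$

*Step 4: completing the path.* If $e$ is accepted, simulate up to $M$ fresh paths of length $n-t$ from $x_t$, and append the first one that ends at $b$. No such path is found with probability at most $e^{-M\gamma/2}$. When one is found, it has exactly the bridge law from $x_t$ to $b$. Steps 3 and 4 together cost $O(nM)$ calls.

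By (7.8) and the choice of $M$, the probability that $e$ is accepted and completed is

$$\beta(e)\,\frac{h_t(x_t)}{8\hat h_t(x_t)D(e)},\qquad\text{with }1-\varepsilon/4\le\beta(e)\le1 .$$

This is at least $1/32$, which gives the success bound. Multiply it by (7.7) and by the conditional law of the appended path. The factors $h_t$, $\hat h_t$ and $D$ cancel. The output law is thus proportional to $\beta(e)\pi'(x)$, where $e$ is the entrance path of $x$. It dominates $(1-\varepsilon/4)\pi'$, and so lies within $\varepsilon/4$ of $\pi'$. ∎

## 8 Proof of Theorem 4.5

We first simulate $T-n$ steps of the reference chain. By Lemma 4.1(ii), it then suffices to sample $\pi'$ with error at most $\varepsilon/2$ for every $a'$.

**Direct amplification.** Apply Proposition 2.2 to the coherent simulation of $n$ steps from $a'$, marking the paths that end at $b$. One attempt with parameter $s_0$ costs $O(n/\sqrt{s_0})$, and any path it returns has law $\pi'$. Taking $s_0=\eta\le Z$ and repeating until success gives expected cost $O(n/\sqrt\eta)$. This is the first bound in (ii).

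**Proof of (i).** If $T\le3$, direct amplification costs $O(\eta^{-1/2})$. If $m\eta>\gamma/4$, it costs $O(n^{7/2}\Lambda)$. In the remaining case we proceed as follows.

1. Make $O(\Lambda)$ attempts of direct amplification with $s_0=m\eta$, and stop if one succeeds.
2. Build a table using Proposition 4.3.
3. Run the procedure of Proposition 4.4 until it succeeds, at most $O(\log(2/\varepsilon))$ times.

If step 2 aborts or step 3 never succeeds, output an arbitrary path from $a'$ to $b$.

Step 1 costs $O(\Lambda n/\sqrt{m\eta})=O(\eta^{-1/2})$, and its output is exact. If $Z>m\eta$, it fails with probability at most $\varepsilon/8$.

If $Z\le m\eta$, an accurate table is obtained except with probability $\varepsilon/8$. Given an accurate table, step 3 fails with probability at most $\varepsilon/8$, and otherwise has error at most $\varepsilon/4$. The total error is thus at most $\varepsilon/2$ in both cases.

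When $Z\le m\eta$ and the table is accurate, step 3 makes $O(1)$ attempts in expectation. It is reached in any other situation with probability at most $\varepsilon/8$, which adds $O(\varepsilon\log(2/\varepsilon))=O(1)$ expected attempts. Summing the costs proves (i).

**Proof of the second bound in (ii).** For $0\le t\le n$, let $\mathcal H_t$ be spanned by the paths $(a',x_1,\dots,x_t)$. Let $V_t:\mathcal H_{t-1}\to\mathcal H_t$ be the isometry that appends one step using $U_P$. Let $\mathcal H_{n+1}$ be a copy of the span of the length-$n$ paths that end at $b$, and let $\Pi:\mathcal H_n\to\mathcal H_{n+1}$ be the projection.

Given a guess $z\in(0,1]$, put $\lambda=\sqrt{(n+1)/z}$. Define $A:\bigoplus_{t=0}^{n+1}\mathcal H_t\to\bigoplus_{t=1}^{n+1}\mathcal H_t$ by

$$(A\phi)_t=\phi_t-V_t\phi_{t-1}\quad(1\le t\le n),\qquad(A\phi)_{n+1}=\lambda^{-1}\phi_{n+1}-\Pi\phi_n .$$

This is the difference of a known contraction and a contraction that makes one call to $U_P$, on registers selected by $t$. Hence $A/2$ has a block encoding with $O(1)$ calls. With $f_t=V_t\cdots V_1|a'\rangle$, the kernel of $A$ is spanned by

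$$(f_0,\dots,f_n,\lambda\Pi f_n),\qquad\text{where }\ \Pi f_n=\sqrt Z\sum_x\sqrt{\pi'(x)}\,|x\rangle .$$

Suppose that $z\ge Z$. Given $u$, we solve $A\phi=u$ by setting

$$\phi_0=0,\qquad\phi_t=V_t\phi_{t-1}+u_t,\qquad\phi_{n+1}=\lambda(\Pi\phi_n+u_{n+1}).$$

Then $\sum_{t\le n}\|\phi_t\|^2\le n^2\|u\|^2$. The map $\Pi V_n\cdots V_{t+1}$ sends distinct paths to orthogonal vectors of squared norm $h_t(x_t)$, so its squared norm is at most $\|h_t\|_\infty$. By the Cauchy–Schwarz inequality and Lemma 4.1(i),

$$\|\phi_{n+1}\|^2\le\frac{n+1}Z\Big(1+\sum_{t=1}^n\|h_t\|_\infty\Big)\|u\|^2\le(n+1)\Big(n+\frac2\eta\Big)\|u\|^2 .$$

Thus $A$ has a right inverse of norm $O(R)$, where $R=n+\sqrt{n/\eta}$. Its nonzero singular values are therefore $\Omega(1/R)$.

An *ideal trial* prepares $(n+1)^{-1/2}(f_0,\dots,f_n,0)$ with $n$ calls. It measures the projector onto $\ker A$, and then measures $t$ and the path. It succeeds if the projection succeeds and $t=n+1$. The path then has law $\pi'$. With $s=Z/z$, the success probability is $s/(1+s)^2$, which is at least $2/9$ when $Z\le z<2Z$.

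For $z=1,\frac12,\frac14,\dots$, as long as $z\ge\eta$, run $O(\Lambda)$ trials and output the first success. If none succeeds, output an arbitrary path. With ideal trials, a success occurs at some $z\ge Z$ except with probability $\varepsilon/4$.

Implement each projection by Proposition 2.3, with $\sigma=\Omega(1/R)$ and precision $\varepsilon'$. For $z\ge Z$, this changes the outcome law of a trial by at most $2\varepsilon'$ in total variation. There are $O(\Lambda^2)$ trials, so taking $\varepsilon'$ to be a small multiple of $\varepsilon/\Lambda^2$ keeps the total error below $\varepsilon/2$. Each trial costs $O(R\Lambda)$, and the total cost is $O(R\Lambda^3)$. ∎

## 9 Proof of Theorem 4.6

Stop the algorithm after twenty times its worst-case expected number of calls. By Markov's inequality, we may then assume that it makes at most $q$ calls and has error at most $1/5$. We defer all measurements to the end.

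### 9.1 The dependence on $N/\omega$

The Gibbs conditional (2.1) normalises small transition probabilities and can therefore reveal them. We rescale a family of small entries together, in such a way that the scale almost cancels from every conditional.

Let $S\subsetneq\chi$, and let $\tau:\chi\to S$ take a single value $w_1$ outside $S$. For $\xi\in\{\eta,2^{17}\eta\}$, define

$$P_\xi(x,y)=\frac12\mathbf 1_{\{y=\tau(x)\}}+\xi\,\mathbf 1_{\{y\in S\}}+\frac{1/2-|S|\xi}{N-|S|}\,\mathbf 1_{\{y\notin S\}} .$$

We shall have $|S|\le k$. For large $C$ we have $k\ge2$ and $k\xi\le1/4$. Since $\omega\le1/4$, both kernels satisfy Assumption 2.1. Each step lands outside $S$ with probability at least $1/4$.

**The oracles are close.** Corresponding rows of the two kernels differ by $O(|S|\eta)$ in $\ell_1$. We claim that the same holds for every conditional $c(\cdot\mid\ell,r)$. If $r\notin S$, this conditional equals $P_\xi(\ell,\cdot)$. If $r\in S$, it is proportional to

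$$P_\xi(\ell,y)\Big(\xi+\frac12\mathbf 1_{\{\tau(y)=r\}}\Big). \tag{9.1}$$

There are two cases.

- Suppose that $r=w_1$ or $r=\tau(\tau(\ell))$. Then the weights (9.1) have total mass at least $1/8$, and they change by $O(|S|\eta)$ in $\ell_1$ between the two values of $\xi$.
- Otherwise, every $y$ with $\tau(y)=r$ lies in $S\setminus\{\tau(\ell)\}$, so $P_\xi(\ell,y)=\xi$. After division by $\xi$, the weights are $P_\xi(\ell,y)+\frac12\mathbf 1_{\{\tau(y)=r\}}$. These have total mass at least one and again change by $O(|S|\eta)$.

This proves the claim. By averaging, corresponding rows of $K$ also differ by $O(|S|\eta)$.

For probability vectors, $\|\sqrt p-\sqrt{p'}\|_2^2\le\|p-p'\|_1$. Fix oracles for the first kernel. For each row, compose them with the planar rotation taking $\sqrt p$ to $\sqrt{p'}$. This gives oracles for the second kernel at operator distance $O(\sqrt{|S|\eta})$.

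Replacing the calls one at a time, as in [5], shows that the two quantum output laws differ by $O(q\sqrt{|S|\eta})$ in total variation. For a classical algorithm, coupling the draws gives the bound $O(q|S|\eta)$.

**The bridges are far apart.** For general $T\ge k$, take $S=\{w_1,\dots,w_k\}$. Let $\tau(w_j)=w_{j+1}$ for $j<k$, and let $\tau=w_1$ elsewhere. Take $a\notin S$ and $b=w_k$. Let $F$ be the event that the last $k$ states are $w_1,\dots,w_k$.

For $T=k$ we can instead take $S=\{w_1,b\}$ with $a=b\ne w_1$. Let $\tau(b)=b$, and let $\tau=w_1$ elsewhere. In this case let $F$ be the event that the path is constant.

In both constructions the reference chain satisfies

$$2^{-k-2}\le\Pr(F)\le2^{-k+2},\qquad\frac\xi4\le\Pr(X_T=b,\ F^c)\le4\xi. \tag{9.2}$$

To see the first pair of bounds, note that each transition prescribed by $F$ has probability $1/2+\xi$, and that $(1+2\xi)^k\le2$. In the first construction, $w_1$ is occupied at the required time with probability at least $1/8$.

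For the lower bound in the second pair, consider the event that $X_{T-1}\notin S$ and $X_T=b$. For the upper bound, consider the last time at which the path disagrees with $F$. The next transition has probability $\xi$, and each later one has probability at most $3/4$. Summing the geometric series gives $4\xi$.

Since $2^8\eta\le2^{-k}<2^9\eta$, it follows from (9.2) that

$$\pi(F)\ge\frac{16}{17}\quad\text{for }\xi=\eta,\qquad\pi(F)\le\frac1{17}\quad\text{for }\xi=2^{17}\eta .$$

The two output laws must therefore differ by at least $15/17-2/5$. Hence $q=\Omega((|S|\eta)^{-1/2})$ for a quantum algorithm, and $q=\Omega((|S|\eta)^{-1})$ for a classical one. Here $|S|=k$ in general, and $|S|=2$ when $T=k$.

### 9.2 The dependence on $T$

It remains to prove that $q=\Omega(\min\{T,N^2\})$. We use the adversary method [2].

**A family of kernels.** Let $s=\lfloor N/4\rfloor$, and choose distinct states $u_{i,\sigma},v_{i,\sigma}$ for $1\le i\le s$ and $\sigma=\pm1$. For $1\le d\le s^2$, fix a map $\iota:\{1,\dots,s\}^2\to\{1,\dots,d\}$ whose fibres all have size at least $s^2/(2d)$. For $z\in\{\pm1\}^d$, set

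$$P_z=\frac JN+\Delta_z,\qquad\Delta_z(u_{i,\sigma},v_{j,\sigma'})=\frac{\sigma\sigma'z_{\iota(i,j)}}{2N},$$

with all other entries of $\Delta_z$ equal to zero. These kernels satisfy Assumption 2.1. Since $\Delta_z^2=\Delta_zJ=J\Delta_z=0$, we have $P_z^2=J/N$. Moreover,

$$c(y\mid\ell,r)=\frac1N+\Delta_z(\ell,y)+\Delta_z(y,r),$$

where at most one of the last two terms is nonzero. Hence every row of $P_z$, and by averaging every row of $K$, has the form

$$p_z(y)=\bar p(y)\Big(1+\sum_{i=1}^de_i(y)z_i\Big),\qquad\sum_i|e_i(y)|\le\frac12, \tag{9.3}$$

where the probability vector $\bar p$ and the coefficients $e_i(y)$ do not depend on $z$.

Let $z^i$ denote $z$ with its $i$-th sign flipped, and put $T'=\lfloor(T-2)/3\rfloor$. Because $P_z^2=J/N$, the pairs $(X_{3j-1},X_{3j})$, $1\le j\le T'$, are independent under the bridge law. Each has law $P_z(x,y)/N$.

Flipping one sign exchanges the values $1/(2N^2)$ and $3/(2N^2)$ in at least $2s^2/d$ entries of this law. The affinity $\sum\sqrt{pp'}$ of the two pair laws is therefore at most $1-c_1/d$, for a universal $c_1>0$. Choose

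$$d=\min\{s^2,\lfloor c_1T'/3\rfloor\}=\Omega(\min\{T,N^2\}),$$

which is positive for large $C$. The bridge laws for $z$ and $z^i$ are then at total variation distance at least $1-e^{-3}>9/10$. The output laws are at distance at least $1/2$, so the final states satisfy

$$|\langle\psi_z|\psi_{z^i}\rangle|\le\sqrt3/2 .$$

**The effect of one call.** Let $\Gamma$ be the adjacency matrix of the cube $\{\pm1\}^d$. At any stage of the algorithm put

$$|\Psi\rangle=2^{-d/2}\sum_z|z\rangle|\psi_z\rangle,\qquad\Phi=\langle\Psi|\Gamma\otimes I|\Psi\rangle .$$

Initially $\Phi=d$, and at the end $\Phi\le d\sqrt3/2$. Operations that do not depend on $z$ preserve $\Phi$. A call changes it by at most the norm of the commutator of $\Gamma\otimes I$ with the direct sum, over $z$, of the oracles.

We choose the oracles as follows. Controlled on the row, and up to a fixed swap of registers, apply the reflection $I-|w_z\rangle\langle w_z|$, where $|w_z\rangle=|0\rangle-|\sqrt{p_z}\rangle$. This satisfies (2.2).

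Fix a row and define $W|z\rangle=|z\rangle|w_z\rangle$. The direct sum of the reflections is $I-WW^*$, and $\|W\|=\sqrt2$. By (9.3),

$$\big|\sqrt{p_z(y)}-\sqrt{p_{z^i}(y)}\big|\le\sqrt{2\bar p(y)}\,|e_i(y)| .$$

Put $Y=(\Gamma\otimes I)W-W\Gamma$. For any vector $v$, the Cauchy–Schwarz inequality gives

$$\|Yv\|^2=\sum_{z,y}\Big|\sum_iv_{z^i}\big(\sqrt{p_z(y)}-\sqrt{p_{z^i}(y)}\big)\Big|^2\le\sum_{z,y}\bar p(y)\sum_i|e_i(y)|\,|v_{z^i}|^2\le\frac12\|v\|^2 .$$

Hence $[\Gamma\otimes I,WW^*]=YW^*-WY^*$ has norm at most $2$. This holds for every row, and so also for controlled calls. Therefore $2q\ge(1-\sqrt3/2)d$.

Taking the larger of this bound and the one in Section 9.1 completes the proof. ∎

## 10 Proofs of Section 5

**Proof of Corollary 5.1.** By [18, Lemma 2.2], $\mathbb Q^*$ is the mixture of the laws $\mathbb P_{a,b}$ under the coupling $q^*$ of $\mu_0$ and $\mu_T$ that minimises relative entropy with respect to $\mu_0(i)P^T(i,j)$.

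By (7.2), we can write $P^T(i,j)=\zeta_T(j)e^{u(i,j)}$ with $0\le u\le\varepsilon/8$. Let $q_0=\mu_0\otimes\mu_T$. On couplings $q$, the objective equals $\operatorname{KL}(q\,\|\,q_0)-\mathbb E_qu$ plus a constant. Pinsker's inequality and the optimality of $q^*$ give

$$2\,d_{\mathrm{TV}}(q^*,q_0)^2\le\operatorname{KL}(q^*\|\,q_0)\le\mathbb E_{q^*}u-\mathbb E_{q_0}u\le\frac\varepsilon8\,d_{\mathrm{TV}}(q^*,q_0).$$

Thus $d_{\mathrm{TV}}(q^*,q_0)\le\varepsilon/16$. The conditional sampler adds at most $\varepsilon$ to the error. ∎

**Proof of Corollary 5.2.** Set $\psi_T=1$ and $\psi_t=e^{-g}P\psi_{t+1}$ for $1\le t<T$. Define

$$P_t(i,j)=\frac{P(i,j)\psi_t(j)}{(P\psi_t)(i)},\qquad\nu_t(j)=\frac{\psi_t(j)}{\sum_y\psi_t(y)} .$$

The factors $\psi_t$ telescope along a path, so the bridge of these kernels is the weighted bridge law. Since $\eta\le P(i,j)\le1$, we have

$$\eta\,\nu_t(j)\le P_t(i,j)\le\nu_t(j)/\eta .$$

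Proposition 3.1 applies with $\alpha=\eta$ and $\kappa=\eta^{-2}$. Formula (3.2) for the weighted law gives the result. ∎
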